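\documentclass[journal]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}
\title{Stochastic Commutator Feedback for Exact Global Zeroth-Order Optimization on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a smooth, memoryless feedback that finds the global minimizers of an unknown objective on a compact manifold exactly, with parameters that never change. The feedback reads only the current objective value, and its dither is i.i.d.\ over periods of fixed length. For every objective obeying a given Lipschitz bound and every bracket-generating frame, the sampled state converges almost surely to the set of global minimizers from every initial condition, and this set is stable in probability. No annealing, filter state, or knowledge of the optimal value is used. In dimension $n$, accuracy $\delta$ is reached in $\delta^{-n}$ periods, up to an arbitrarily slowly growing factor, whatever the barriers between local minima. For Morse objectives and spanning frames, every subexponential rate is attainable. Conversely, no stationary memoryless law that converges on the whole Lipschitz class has an exponential rate, and no law built from analytic functions converges on that class, whatever its dither.
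\end{abstract}

\begin{IEEEkeywords}
Stochastic extremum seeking, zeroth-order optimization, global optimization on manifolds.
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{E}{xtremum} seeking (ES) minimizes an unknown function by combining its measured values with a persistent dither \cite{krstic,durr,scheinker,liu}. Most designs approximate a gradient flow. They therefore stop at local minima, and they reach only a neighborhood of the point where they stop. Abdelgalil, Krstic, and Poveda \cite{slba} recently addressed the first defect on compact manifolds. Their stochastic Lie-bracket approximation (SLBA) is a memoryless feedback whose dither is i.i.d.\ over periods of length $\varepsilon$. Its samples form a Markov chain whose invariant measures are close to a Gibbs measure when $\varepsilon$ is small. The guarantee is global, but it remains practical. Reducing the residual error requires a lower temperature, at which the limiting diffusion takes exponentially long to leave a spurious minimum \cite{hks}. This raises the question of whether a smooth memoryless law with a fixed dither distribution can converge to the global minimizers exactly.

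Known routes to exact convergence give up part of this requirement. The ES laws of \cite{suttner,grushkovskaya} use the optimal value, that of \cite{taha} adds a controller state, and those of \cite{yilmaz} use time-varying gains. None of them is designed to leave a spurious minimum. Among global methods, decreasing the dither amplitude needs structural assumptions on the objective \cite{tan}, and simulated annealing needs a cooling schedule \cite{hks}. The closest result we know is that of Engquist, Ren, and Yang \cite{engquist}. They prove convergence in probability, at an algebraic rate, for a diffusion with value-dependent variance. Their theorem uses the optimal value, a vanishing regularization, and growth conditions at the minimizer. Random search \cite{solis,zabinsky} converges almost surely, but it stores the best point found and makes discontinuous comparisons with it.

In this paper we answer the question affirmatively. We introduce a \emph{stochastic commutator feedback} (SCF), in which the Lie bracket is replaced by a commutator of flows of finite size. One factor acts only where the objective is above a random threshold. The other acts only if the objective falls below a lower threshold somewhere. Their commutator thus compares the current point with distant ones without storing a value, and it fixes every global minimizer for every realization of the dither. Commutators of flows have been used in ES to approximate derivatives \cite{feiling,abdelfattah}. Here the commutator acts as a logical conjunction, an idea familiar from Barrington's theorem \cite{barrington}.

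Theorem~\ref{thm:main} shows that the invariant measures of the sampled chain are exactly the measures carried by the global minimizers. It gives almost sure convergence, stability, and a polynomial rate, uniformly over bounded sets of Lipschitz objectives. Theorem~\ref{thm:morse} gives nearly exponential convergence for Morse objectives with any number of local minima. Unlike the SLBA, the law needs no compensation drift, and the frame may be nonholonomic. The only prior information on the objective is a Lipschitz bound. As with the infinite-horizon results of \cite{slba}, our statements concern the sampling times. The feedback gain is finite in each period, but its distribution is unbounded. Theorem~\ref{thm:limits} shows that neither feature can be removed while keeping the conclusions, and that no choice of i.i.d.\ dither makes the SLBA itself exact on an analytic manifold with an analytic frame.

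\section{NOTATION AND PRELIMINARIES}

Throughout, $\M\subset\mathbb R^m$ is a smooth, compact, connected manifold without boundary, of dimension $n\ge1$. Its geodesic distance is $d$, its open geodesic balls are $B(x,\rho)$, and its volume measure is $\mathrm{vol}$. We write $\Phi^f_s$ for the time-$s$ flow of a vector field $f$, and $\mathrm{Lip}(\phi)$ for the Lipschitz constant of a function $\phi$.

Let $\Fcal=\{f_1,\dots,f_r\}$ be smooth vector fields that are \emph{bracket-generating}: together with their iterated Lie brackets, they span every tangent space. By the Chow--Rashevskii theorem \cite[Ch.~5]{agrachev}, any two points of $\M$ are then joined by finitely many arcs of flows of the fields $\pm f_i$. We call $\Fcal$ \emph{spanning} if the $f_i$ alone span every tangent space. For $v\in\mathbb R^r$ let $f_v:=\sum_iv^if_i$. A \emph{random direction} is a vector uniformly distributed in the open unit ball of $\mathbb R^r$.

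We use two standard facts about a nonnegative supermartingale $(Y_k)$: it converges almost surely, and $\PP\{\sup_kY_k\ge\rho\}\le\E Y_0/\rho$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{PROBLEM FORMULATION AND THE SCF ALGORITHM}

We wish to minimize a Lipschitz function $\phi:\M\to\mathbb R$ by a feedback of the form
\begin{equation}\label{eq:rode}
\dot x=\sum_{i=1}^ru^i\big(t,\phi(x)\big)\,f_i(x).
\end{equation}
Here $u(t,y)$ is a random smooth function, drawn without reference to $\phi$ or $x$, whose restrictions to the periods $[k\varepsilon,(k+1)\varepsilon]$ are i.i.d. Define
\[
\phi_\star:=\min_\M\phi,\qquad R:=\phi-\phi_\star,\qquad S_\star:=\{R=0\}.
\]
Let $L:=(\max_{x\in\M,|v|\le1}|f_v(x)|)^{-1}$ and, for $\Lambda>0$,
\[
\Ccal_\Lambda:=\{\phi:\ \mathrm{Lip}(\phi)\le L,\ \|\phi\|_\infty\le\Lambda\}.
\]
An objective with a known Lipschitz bound is brought into one of these classes by scaling the measurement. The algorithm does not depend on $\Lambda$.

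The algorithm explores along broken lines. The \emph{broken line} from $x$ with directions $v_1,\dots,v_p$ follows each of $f_{v_1},\dots,f_{v_p}$ in turn for unit time.

\begin{lemma}\label{lem:hit}
There exist an integer $p\ge1$ and $c_0>0$ such that, for all $x,x'\in\M$ and $\rho\in(0,1]$, the broken line from $x$ with $p$ independent random directions meets $B(x',\rho)$ with probability at least $c_0\rho^{n-1}$. \hfill$\square$
\end{lemma}

Each period begins with the draw of a positive integer $\nu$, which determines a scale, a displacement, and a gain:
\begin{equation}\label{eq:scales}
w:=\nu^{-2},\qquad\eta:=\tfrac12w^{n+3},\qquad K:=\eta^{-3}.
\end{equation}
Note that $4/K\le\eta\le w/2$. We require only that the function $G(\rho):=\PP\{w\le\rho\}$ satisfy, for some constant $C_G$,
\begin{equation}\label{eq:G}
0<G(2\rho)\le C_G\,G(\rho)\qquad\text{for all }\rho>0.
\end{equation}
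This allows $G(\rho)$ to tend to zero arbitrarily slowly as $\rho\to0$: take $\PP\{\nu=t_j\}=2^{-j}$ for $j\ge1$, with integers $t_{j+1}\ge2t_j$ growing fast enough.

Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given a level $\ell_0\in\mathbb R$, draw $\xi_1,\xi_2$ independently and uniformly in $[1,2]$, and set
\[
\ell_1:=\ell_0-w\xi_1,\qquad\ell_2:=\ell_1-w\xi_2.
\]
Define the \emph{gates}
\[
h_\ell(y):=\sigma\big(K(y-\ell)\big),\qquad g(y):=\sigma\big(K(\ell_2-y)\big).
\]
For a smooth function $h$, let $E_v[h]$ be the time-one map of $\dot x=h(\phi(x))f_v(x)$. It is a homeomorphism of $\M$ with inverse $E_v[-h]$. The \emph{commutator step} in the direction $v$ is
\begin{equation}\label{eq:C}
\sC:=\sB^{-1}\circ\sA^{-1}\circ\sB\circ\sA,
\end{equation}
where
\begin{align}
\sA&:=E_v[-h_{\ell_1+1/K}]\circ E_v[h_{\ell_1}],\label{eq:A}\\
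\sB&:=E_v[-1]\circ E_v[1+\eta g].\label{eq:B}
\end{align}
It consists of eight flows along the same vector field.

Fix $\theta\in[0,1)$. A period is \emph{global} with probability $1-\theta$ and \emph{local} otherwise. All draws below are independent.

\emph{Global period.} Draw $\ell_0$ from a continuous positive density on $\mathbb R$, random directions $v_1,v_2,\dots$, and an integer $N\ge0$ with $\PP\{N=j\}>0$ for $0\le j<p$. A geometric law for $N$ works for every frame. The map of the period is
\begin{equation}\label{eq:global}
\Psi:=\sD^{-1}\circ\sC\circ\sD,\quad\sD:=E_{v_N}[h_{\ell_0}]\circ\dots\circ E_{v_1}[h_{\ell_0}],
\end{equation}
where $\sC$ is the commutator step in the direction $v_{N+1}$.

\emph{Local period.} Let $H:=100/\nu$. The map $\Psi$ is the composition of $\nu$ commutator steps. Each has a fresh direction $v/\nu$, with $v$ a random direction, a fresh level $\ell_0$ uniform in $[0,H]$, and fresh $\xi_1,\xi_2$. In these steps, each gate $h\in\{h_{\ell_1},h_{\ell_1+1/K},g\}$ is replaced by its periodic version
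\begin{equation}\label{eq:periodic}
\tilde h(y):=\sum_{j\in\mathbb Z}\chi\Big(\frac{y-jH-\ell_0}{H}\Big)\,h(y-jH).
\end{equation}
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac13,\frac13]$. Local periods are needed only for Theorem~\ref{thm:morse}.

In both cases $\Psi$ is a composition of $J$ maps of the form $E_v[h]$, with $J=2N+8$ or $J=8\nu$. Fix a smooth function $b$ with support in $(0,1)$, values in $[0,2]$, and integral one. Divide the period into $J$ equal intervals. On the interval assigned to $E_v[h]$, starting at time $t_0$, set
\begin{equation}\label{eq:u}
u(t,y):=\frac J\varepsilon\,b\Big(\frac{J(t-t_0)}{\varepsilon}\Big)\,h(y)\,v.
\end{equation}
Equations \eqref{eq:rode} and \eqref{eq:u} define the SCF algorithm. The function $u$ is smooth and $|u|\le3(2N+8)/\varepsilon$, with $N=0$ in local periods. The update rate is therefore bounded whenever $N$ is. The samples $X_k:=x(k\varepsilon)$ form the time-homogeneous Markov chain $X_{k+1}=\Psi_k(X_k)$, where the $\Psi_k$ are independent copies of $\Psi$.

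\section{THE COMMUTATOR STEP AND THE PERIOD MAP}

The mechanism behind \eqref{eq:C} is as follows. The loop $\sA$ goes out along $f_v$ and returns, unless it meets the level $\ell_1$, in which case it leaves the state just short of that level. The loop $\sB$ looks farther ahead, and it pushes the state slightly forward if it sees a value below $\ell_2$. Without a push, $\sA^{-1}$ undoes $\sA$. With a push, the state crosses the level $\ell_1$, and $\sA^{-1}$ cannot bring it back. By continuity there must be intermediate outcomes, which may increase the objective. The next lemma confines them to a rare event, which we call a \emph{tie}.

\begin{lemma}\label{lem:step}
Fix $\phi\in\Ccal_\Lambda$, $z\in\M$, $|v|\le1$, $\nu$, and $\ell_0$. There is an event $\Tcal$, determined by $(\xi_1,\xi_2)$, with $\PP(\Tcal)\le4w^{n+2}$, such that the following holds:
\begin{enumerate}[(a)]
\item For all $(\xi_1,\xi_2)$, if $\ell_2\le\phi_\star$ or $\phi(z)\le\ell_1-\eta$, then $\sC(z)=z$.
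\item Outside $\Tcal$, either $\sC(z)=z$ or
\begin{equation}\label{eq:capture}
\phi(\sC(z))\le\ell_1+\eta<\phi(z).
\end{equation}
\item Outside $\Tcal$, \eqref{eq:capture} holds whenever $\phi(z)>\ell_1$ and $\min_{s\in[0,1]}\phi(\Phi^{f_v}_s(z))<\ell_2$. \hfill$\square$
\end{enumerate}
\end{lemma}

The periodic gates place a threshold near the current value of the objective, although that value is unknown.

\begin{lemma}\label{lem:periodic}
Let $\phi\in\Ccal_\Lambda$ and $x\in\M$. A step of a local period sends $x$ to the same point as the step with nonperiodic gates in which $\ell_0$ is replaced by the element of $\ell_0+H\mathbb Z$ nearest to $\phi(x)$. That element is uniform in $[\phi(x)-\frac H2,\phi(x)+\frac H2]$. \hfill$\square$
\end{lemma}

Together with Lemma~\ref{lem:hit}, these facts show that near $S_\star$ an improvement is much more likely than a harmful tie.

\begin{proposition}\label{prop:period}
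For every $\Lambda>0$ there exist $c_1,C_1>0$ such that, for all $\phi\in\Ccal_\Lambda$ and $x\in\M$:
\begin{enumerate}[(a)]
\item $\Psi(x)=x$ for every realization with $w\ge2R(x)$.
\item Let $\mathcal H$ be the event that $w<2R(x)$ and a tie occurs in the period started at $x$. Outside $\mathcal H$ we have $R(\Psi(x))\le R(x)$, and
\[
\PP(\mathcal H)\le C_1R(x)^{n+3/2}\,G(R(x)).
\]
\item If $0<\rho\le\min\{1,R(x)\}$, then $\PP\{R(\Psi(x))\le\rho/2\}\ge c_1\rho^nG(\rho)$. \hfill$\square$
\end{enumerate}
\end{proposition}

Part (a) is an identity and involves no averaging. This is essential: periods with a coarse scale $w$ recur forever, so any error they caused at a minimizer would persist.

\section{INVARIANT MEASURES AND CONVERGENCE OF THE ALGORITHM}

We can now state the main result. The period $\varepsilon>0$ is arbitrary and fixed.

\begin{theorem}\label{thm:main}
For every $\Lambda>0$ there exist $R_0,C>0$ such that, for every $\phi\in\Ccal_\Lambda$ and every initial condition $X_0\in\M$, the SCF algorithm satisfies:
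\begin{enumerate}[(a)]
\item Almost surely, $\phi(X_k)\to\phi_\star$ and $d(X_k,S_\star)\to0$. A probability measure is invariant for the chain if and only if it is carried by $S_\star$.
\item For every $\rho\in(0,R_0]$,
\[
\PP\Big\{\sup_{k\ge0}R(X_k)\ge\rho\Big\}\le\frac{R(X_0)}{\rho}.
\]
\item For every $\delta\in(0,1]$, we have $\E R(X_k)\le\delta$ for all $k\ge C\delta^{-n}/G(\delta)$. \hfill$\square$
\end{enumerate}
\end{theorem}

Thus $S_\star$ is uniformly globally asymptotically stable in probability for the sampled chain. The constants depend only on $\M$, $\Fcal$, $\Lambda$, and the dither distribution. They do not depend on the number of local minima or on the barriers between them. Randomness is indispensable here: a deterministic flow is a homeomorphism of $\M$, so at each time it sends some initial condition to a maximizer.

The exponent $n$ in (c) is that of pure random search. It disappears when the global minima are nondegenerate.

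\begin{theorem}\label{thm:morse}
Let $\theta>0$. Suppose that $\phi\in\Ccal_\Lambda$ is of class $C^2$ and that, for some $\lambda>0$,
\begin{equation}\label{eq:PL}
\sum\nolimits_{i=1}^rf_i(\phi)^2\ge\lambda R\quad\text{in a neighborhood of }S_\star.
\end{equation}
Then there exists $C_\phi>0$ such that, for all $X_0\in\M$ and $\delta\in(0,1]$,
\[
\E R(X_k)\le\delta\quad\text{for all }k\ge C_\phi\log(2/\delta)/G(\delta).
\]
Moreover, given any sequence $a_k=o(k)$, the law of $\nu$ can be chosen so that every such $\phi$ satisfies $\sup_{X_0}\E R(X_k)\le e^{-a_k}$ for all large $k$. \hfill$\square$
\end{theorem}

If $\Fcal$ is spanning, \eqref{eq:PL} holds for every Morse function, however many local minima it has.

Although the construction relies on exact cancellations, small errors in those cancellations have a small effect.

\begin{proposition}\label{prop:robust}
For all $\Lambda,\delta>0$ there exists $\bar e>0$ with the following property. Let $\phi\in\Ccal_\Lambda$ and
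\[
\dot x=\sum\nolimits_iu^i\big(t,\phi(x)+e_1(t)\big)f_i(x)+e_2(t),
\]
where $e_2(t)\in T_{x(t)}\M$ and $|e_1|,|e_2|\le\bar e$. The errors may be adversarial, provided that the dither of each period is independent of the state at its start. Then $\limsup_k\E R(X_k)\le\delta$. \hfill$\square$
\end{proposition}

\section{LIMITS OF STATIONARY MEMORYLESS LAWS}

We next show that the main features of the SCF are forced. Consider any law
\begin{equation}\label{eq:general}
\dot x=F_k\big(t-k\varepsilon,x,\phi(x)\big),\qquad t\in[k\varepsilon,(k+1)\varepsilon),
\end{equation}
where the $F_k$ are independent copies of a random tangent field $F(t,x,y)$ that is integrable in $t$. Such a law may use the state freely. Fix $\Lambda>0$, and assume that the \emph{gain}
\[
\Gamma:=\int_0^\varepsilon\mathrm{Lip}\big(F(t,\cdot,\cdot)|_{\M\times[-\Lambda,\Lambda]}\big)\,\mathrm dt
\]
is almost surely finite. We call \eqref{eq:general} \emph{convergent} if $R(X_k)\to0$ in probability for all $\phi\in\Ccal_\Lambda$ and all $X_0\in\M$. The SCF is a convergent law.

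\begin{theorem}\label{thm:limits}
Let \eqref{eq:general} be convergent. Then the following holds:
\begin{enumerate}[(a)]
\item If $\M$ is a real-analytic submanifold, then $F$ is not a finite sum $\sum_jb_j(t)Z_j(x,y)$ with random integrable functions $b_j$ and tangent fields $Z_j$ that are real-analytic on $\M\times\mathbb R$.
\item If $\phi\in\Ccal_{\Lambda/2}$ is of class $C^2$ and has a unique, nondegenerate global minimizer, then
\[
\lim_{k\to\infty}\tfrac1k\log\sup\nolimits_{X_0}\E R(X_k)=0.
\]
\item If $\Gamma$ is bounded by a constant, there exists $\rho>0$ such that $\PP\{\sup_kR(X_k)\ge\rho\}=1$ for pairs $(\phi,X_0)\in\Ccal_\Lambda\times\M$ with $R(X_0)$ arbitrarily small.
\item For some $(\phi,X_0)\in\Ccal_\Lambda\times\M$, almost surely $\limsup_{t\to\infty}R(x(t))>0$. \hfill$\square$
\end{enumerate}
\end{theorem}

Part (a) covers the SLBA of \cite{slba} with an analytic frame, since the objective enters it through $\cos\phi$ and $\sin\phi$. Part (b) shows that the range of rates in Theorem~\ref{thm:morse} is the largest possible. Part (c) shows that Theorem~\ref{thm:main}(b) requires an unbounded gain. Part (d), an instance of the principle that global optimization needs global information \cite{stephens}, shows that almost sure convergence cannot extend to all continuous times.

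\begin{remark}
Since \eqref{eq:rode} has no drift, the chain $(X_k)$ is unchanged if each period is given a random duration. A duration proportional to $(N+1)K$ makes both $u$ and $\partial_yu$ uniformly bounded. Its mean is finite if $\E N<\infty$ and $G(\rho)=O(\rho^\alpha)$ with $\alpha>3(n+3)$. \hfill$\square$
\end{remark}

\section{PROOFS}

\noindent\textbf{Proof of Lemma \ref{lem:hit}:}
Let $\mathcal E_j^x(v_1,\dots,v_j)$ be the endpoint of the broken line from $x$, with each $v_i$ in the open unit ball. By the Chow--Rashevskii theorem, the images of the smooth maps $\mathcal E^x_j$, $j\ge1$, cover $\M$. By Sard's theorem, one of these maps has a regular point. Appending segments composes the map with a diffeomorphism. Using the Chow--Rashevskii theorem again, every $x'$ therefore has a regular preimage under some $\mathcal E^x_j$.

The set of pairs $(x,x')$ for which this happens with a given $j$ is open. It grows with $j$, since we may append $v=0$. By compactness, a single $j$ serves all pairs. By the implicit function theorem, each pair has a neighborhood $O\times O'$ such that, from every point of $O$, the law of the random endpoint dominates a fixed multiple of $\mathrm{vol}$ on $O'$. By compactness again, this law dominates $c\,\mathrm{vol}$ on $\M$, uniformly in $x$.

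The fields $f_i$ have no common zero. Hence a random direction $v$ satisfies $|f_v(x')|\ge c$ with probability at least $c$, uniformly in $x'$. For such $v$, flow-box coordinates at $x'$ show that the tube $\bigcup_{s\in[0,1]}\Phi^{f_v}_{-s}(B(x',\rho))$ has volume at least $c\rho^{n-1}$, with $c$ uniform by compactness. A segment with direction $v$ that starts in this tube meets $B(x',\rho)$. The lemma follows with $p=j+1$. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Lemma \ref{lem:step}:}
Let $\gamma(s):=\Phi^{f_v}_s(z)$ and $\psi:=\phi\circ\gamma$. By the choice of $L$, the function $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz. If $\dot s=h(\psi(s))$, then $\gamma(s(t))$ solves $\dot x=h(\phi(x))f_v(x)$. We may therefore regard $\sA$, $\sB$, and $\sC$ as increasing homeomorphisms of the $s$-line, with $z$ corresponding to $s=0$. Define
\begin{align*}
m(s)&:=\min\nolimits_{[s,s+1]}\psi,\\
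\tau(\ell)&:=\min\big\{1,\inf\{s\ge0:\psi(s)\le\ell\}\big\}.
\end{align*}

\emph{The two factors.} Since $h_{\ell_1}\ge h_{\ell_1+1/K}$, and both gates vanish on $(-\infty,\ell_1]$, comparison of scalar equations gives
\begin{equation}\label{eq:Aprop}
\sA(s)\ge s\ \text{ for all }s,\qquad\sA(s)=s\ \text{ if }\psi(s)\le\ell_1.
\end{equation}
Next, $\sB(s)=s+\beta(s)$ with $\beta(s)=\eta\int_0^1g(\psi(s(t)))\,\mathrm dt\in[0,\eta]$. Here $s(t)$ is the forward solution from $s$, which has speed in $[1,2]$ and hence covers $[s,s+1]$. We claim that
\begin{equation}\label{eq:Bprop}
\begin{aligned}
\beta(s)&=0&&\text{if }m(s)\ge\ell_2,\\
\beta(s)&\ge\eta^2/2&&\text{if }m(s)\le\ell_2-2\eta.
\end{aligned}
\end{equation}
In the first case, motion at unit speed is the solution. In the second, $[s,s+1]$ contains an interval of length $\eta$ on which $\psi\le\ell_2-\eta$. There $g\circ\psi=1$, and the solution takes time at least $\eta/2$ to cross that interval.

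\emph{Part (a).} If $\ell_2\le\phi_\star$, then $\sB$ is the identity, and so is $\sC$. If $\psi(0)\le\ell_1-\eta$, then $\psi\le\ell_1$ on $[0,\eta]$. By \eqref{eq:Aprop}, $\sA$ fixes both $0$ and $\sB(0)$, so $\sC(0)=0$.

\emph{The tie event.} Let $a:=\sA(0)$, which does not depend on $\xi_2$. Let $\Tcal$ be the event that at least one of the following holds:
\begin{enumerate}[(T1)]
\item $|\ell_1-\psi(0)|\le\eta$;
\item $\ell_1<m(0)\le\ell_1+2\eta$;
\item $\tau(\ell_1)-\tau(\ell_1+1/K)>\eta^2/2$;
\item $\ell_2-2\eta<m(a)<\ell_2$.
\end{enumerate}
The function $\tau$ is nonincreasing with values in $[0,1]$, so
\[
\int_{\mathbb R}\big(\tau(\ell)-\tau(\ell+1/K)\big)\,\mathrm d\ell\le1/K=\eta^3.
\]
Hence each of (T1)--(T3) confines $\ell_1$ to a set of length at most $2\eta$. Given $\ell_1$, (T4) does the same for $\ell_2$. The density of $\ell_1$ and the conditional density of $\ell_2$ are at most $1/w$. Thus $\PP(\Tcal)\le8\eta/w=4w^{n+2}$.

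\emph{Parts (b) and (c).} Assume that $\Tcal$ does not occur. By (T1) and part (a), we may suppose that $\psi(0)>\ell_1+\eta$.

If $m(0)>\ell_1+2\eta$, then $\psi>\ell_1+\eta\ge\ell_1+2/K$ on $[0,1+\eta]$, so both gates in \eqref{eq:A} equal one there. Thus $\sA$ is the identity on $[0,\eta]$, and $\sC(0)=0$.

By (T2), the remaining case is $m(0)\le\ell_1$. Then $s_1:=\tau(\ell_1+1/K)$ and $s_2:=\tau(\ell_1)$ satisfy
\[
0<s_1<s_2\le1,\qquad\psi(s_1)=\ell_1+1/K,\qquad\psi(s_2)=\ell_1.
\]
The forward flow in \eqref{eq:A} moves from $0$ to $s_1$ at unit speed and cannot pass its equilibrium $s_2$. The backward flow cannot pass its equilibrium $s_1$. Therefore $a\in[s_1,s_2]$. By (T4), there are two possibilities.

Suppose first that $m(a)\ge\ell_2$. Since $\psi\ge\ell_1$ on $[0,a]$, we also have $m(0)\ge\ell_2$. By \eqref{eq:Bprop}, $\sB$ fixes both $a$ and $0$, so $\sC(0)=0$.

Suppose instead that $m(a)\le\ell_2-2\eta$. By \eqref{eq:Bprop} and (T3),
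\[
s_2\le s_1+\eta^2/2\le\sB(a)\le s_2+\eta.
\]
By \eqref{eq:Aprop}, the increasing map $\sA^{-1}$ fixes $s_2$ and moves no point to the right. It therefore maps $[s_2,s_2+\eta]$ into itself. Finally, $\sB^{-1}$ moves points to the left by at most $\eta$. Hence $|\sC(0)-s_2|\le\eta$, which gives \eqref{eq:capture}.

This proves (b). The hypotheses of (c) exclude every case except the last. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Lemma \ref{lem:periodic}:}
Shifting $\ell_0$ by a multiple of $H$ does not change the gates \eqref{eq:periodic}. We may thus assume that $|\phi(x)-\ell_0|\le H/2$, and the shifted level has the stated law. With either type of gate, the eight flows change $s$ by at most $10$ in total. In the direction $v/\nu$ the function $\psi$ is $(1/\nu)$-Lipschitz. So every value $y$ measured during the step satisfies $|y-\phi(x)|\le H/10$. In particular $|y-\ell_0|<2H/3$, and only the term $j=0$ of \eqref{eq:periodic} contributes.

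If $|\phi(x)-\ell_0|\le3H/20$, the cutoff equals one at all these values, and the two steps coincide. If $\phi(x)>\ell_0+3H/20$, then all these values exceed $\ell_2$. Both versions of $g$ vanish there, so the factors $\sB^{\pm1}$ have no effect and both steps fix $x$. If $\phi(x)<\ell_0-3H/20$, then all these values are below $\ell_0-5/\nu<\ell_1$. The factors $\sA^{\pm1}$ then have no effect, and again both steps fix $x$. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Proposition \ref{prop:period}:}
By Lemma~\ref{lem:periodic}, Lemma~\ref{lem:step} applies to every step of a local period, conditionally on the preceding steps. In a global period it applies to $z:=\sD(x)$, which does not depend on $(\xi_1,\xi_2)$. Note that $\sD$ fixes every point of $\{\phi\le\ell_0\}$.

(a) Let $R(x)\le w/2$. If $\ell_2\le\phi_\star$, then $\sC$ is the identity. Otherwise
\[
\phi(x)<\ell_2+w/2\le\ell_1-w/2\le\ell_1-\eta,
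\]
so both $\sD$ and $\sC$ fix $x$. In either case a global period fixes $x$, and so does each step of a local period.

(b) Consider a global period without a tie. If $\sC(z)=z$, then $\Psi(x)=x$. Otherwise \eqref{eq:capture} holds. Since $\ell_1+\eta<\ell_0$, the map $\sD^{-1}$ fixes $\sC(z)$, and
\begin{equation}\label{eq:descent}
\phi(\Psi(x))<\min\{\phi(z),\ell_0\}\le\phi(x).
\end{equation}
The last inequality holds because $z=x$ when $\phi(x)\le\ell_0$. In a local period without ties, no step increases $\phi$. Together with (a), this proves the first claim. Given $\nu$, a period contains at most $\nu$ steps, so a tie has probability at most $4\nu w^{n+2}=4w^{n+3/2}$. Hence $\PP(\mathcal H)\le4(2R(x))^{n+3/2}G(2R(x))$, and \eqref{eq:G} gives the bound.

(c) Apply Lemma~\ref{lem:hit} with $x'\in S_\star$ and radius $\min\{1,\rho/(4L)\}$. With probability at least $c\rho^{n-1}$, the broken line from $x$ with directions $v_1,\dots,v_p$ meets $\{R\le\rho/4\}$. Fix such directions. Let $\mu_j$ be the minimum of $\phi$ over the first $j$ segments, with $\mu_0:=\phi(x)$. This sequence is nonincreasing, with $\mu_0\ge\phi_\star+\rho$ and $\mu_p\le\phi_\star+\rho/4$. Hence, for some $j<p$, the interval
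\[
(y_-,y_+):=(\mu_{j+1},\mu_j)\cap(\phi_\star+\rho/4,\ \phi_\star+\rho/2)
\]
has length at least $\rho/(4p)$. Consider the event that the period is global and
\[
N=j,\qquad w\le\frac{\rho}{40p},\qquad y_-+4w<\ell_0<y_+-w.
\]
The last interval has length at least $\rho/(8p)$ and lies in $[-\Lambda,\Lambda+1]$. By \eqref{eq:G}, this event has conditional probability at least $c\rho\,G(\rho)$.

On this event, $\phi\ge y_+>\ell_0+1/K$ along the first $j$ segments, so $h_{\ell_0}=1$ there. Thus $z$ is the endpoint of those segments, and $\phi(z)>\ell_1$. The minimum of $\phi$ over the next segment is $\mu_{j+1}\le y_-<\ell_0-4w\le\ell_2$. A tie has conditional probability at most $1/2$. Without one, Lemma~\ref{lem:step}(c) and \eqref{eq:descent} give $\phi(\Psi(x))<\ell_0<\phi_\star+\rho/2$. Multiplying the three probabilities proves (c). \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Theorem \ref{thm:main}:}
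Choose $R_0\in(0,1]$ with $C_1R_0^{1/2}\le c_1/4$, and let $V:=\min\{R,R_0\}$. We claim that, for every $x\in\M$,
\begin{equation}\label{eq:drift}
\E V(\Psi(x))\le V(x)-\tfrac{c_1}4V(x)^{n+1}G(V(x)).
\end{equation}
If $V(x)=0$, this follows from Proposition~\ref{prop:period}(a). Otherwise, by Proposition~\ref{prop:period}(c) with $\rho=V(x)$, the function $V$ drops by at least $\rho/2$ with probability at least $c_1\rho^nG(\rho)$. It can increase only if $R(x)<R_0$ and $\mathcal H$ occurs, and then by at most one. The expected increase is thus at most $C_1R_0^{1/2}\rho^{n+1}G(\rho)$, which proves \eqref{eq:drift}.

By \eqref{eq:drift}, $V(X_k)$ is a nonnegative supermartingale, and the maximal inequality gives (b). Moreover, $V(X_k)$ converges almost surely, and
\[
\E\sum\nolimits_kV(X_k)^{n+1}G(V(X_k))<\infty.
\]
Since $G$ is nondecreasing and positive on $(0,\infty)$, the limit is zero. Compactness of $\M$ then gives $d(X_k,S_\star)\to0$. Integrating \eqref{eq:drift} against an invariant measure shows that it is carried by $S_\star$. Conversely, $\Psi$ fixes every point of $S_\star$. This proves (a).

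For (c), let $\bar V_k:=\E V(X_k)$. The event $\{V(X_k)\ge\bar V_k/2\}$ contributes at least $\bar V_k/2$ to this mean. Therefore
\begin{equation}\label{eq:half}
\E\big[V(X_k)\,q(V(X_k))\big]\ge\tfrac12\bar V_k\,q(\tfrac12\bar V_k)
\end{equation}
for every nondecreasing $q\ge0$. With \eqref{eq:drift} and \eqref{eq:G}, this yields
\begin{equation}\label{eq:rec}
\bar V_{k+1}\le\bar V_k-c\,\bar V_k^{n+1}G(\bar V_k).
\end{equation}
Suppose that $\bar V_k>\delta'>0$. Then $\bar V_j>\delta'$ for all $j\le k$, and \eqref{eq:rec} gives $\bar V_{j+1}^{-n}\ge\bar V_j^{-n}+nc\,G(\delta')$ for $j<k$. Summing, $k<(\delta')^{-n}/(nc\,G(\delta'))$. Since $R\le C'V$ with $C':=\max\{1,2\Lambda/R_0\}$, part (c) follows from $\delta'=\delta/C'$ and \eqref{eq:G}. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Theorem \ref{thm:morse}:}
Constants may now depend on $\phi$. Decrease $R_0$ so that \eqref{eq:PL} holds on $\{R\le R_0\}$.

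Consider one step of a local period, with $\nu$ fixed, from a point $z$ satisfying $w/c_2\le R(z)\le R_0$. The constant $c_2\in(0,\frac14]$ is chosen below. Let
\[
\Delta:=\sqrt{\lambda R(z)}/(4\nu).
\]
By \eqref{eq:PL}, with probability at least a constant depending only on $r$, the random direction satisfies $f_v(\phi)(z)\le-\frac12\sqrt{\lambda R(z)}$. Taylor's formula along $f_{v/\nu}$ then gives $\psi(1)\le\phi(z)-2\Delta+Cw$. Since $w/\Delta\le4\sqrt{c_2/\lambda}$, we can fix $c_2$ so that
\[
\psi(1)\le\phi(z)-\Delta,\qquad\Delta\ge8w.
\]
As $\psi$ is $(1/\nu)$-Lipschitz, $\Delta\le1/\nu<H/2$. By Lemma~\ref{lem:periodic}, the effective level $\ell_0$ lies in $(\phi(z)-\frac\Delta2,\phi(z)-\frac\Delta4)$ with probability $\Delta/(4H)$. In that case $\psi(1)<\ell_0-4w\le\ell_2$. By Lemma~\ref{lem:step}(c), with conditional probability at least $1/2$ there is no tie and $\phi$ drops by at least $\Delta/4$. The expected decrease on the event of no tie is thus at least $c\Delta^2/H\ge c_3R(z)/\nu$, for some $c_3\in(0,1]$.

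Now start a local period at $x$ with $0<R(x)<R_0$. Let $Y_i$ be the value of $R$ after $i$ steps if no tie has occurred so far, and zero otherwise. This sequence is nonincreasing. Conditionally on $\nu$ and the first $i$ steps, the mean of $Y_{i+1}$ is at most
\[
Y_i-\frac{c_3}\nu Y_i\,\mathbf 1_{\{Y_i\ge w/c_2\}}\le\Big(1-\frac{c_3}\nu\Big)Y_i+\frac{c_3}{\nu}\,\frac{w}{c_2}.
\]
Hence $\E[Y_\nu\mid\nu]\le e^{-c_3}R(x)+w/c_2$. With $c_4:=(1-e^{-c_3})/2$, this is at most $(1-c_4)R(x)$ whenever $w\le c_2c_4R(x)$. We use Proposition~\ref{prop:period}(b) for all other periods and bound $V$ by one on $\mathcal H$. Writing $\rho=R(x)$, we obtain
\[
\E V(\Psi(x))\le\rho-\theta c_4\,\rho\,G(c_2c_4\rho)+C_1\rho^{n+3/2}G(\rho).
\]
Decreasing $R_0$ further does not affect $c_2,c_3,c_4$. By \eqref{eq:G}, we may therefore arrange that
\begin{equation}\label{eq:drift2}
\E V(\Psi(x))\le V(x)-c\,V(x)\,G(V(x))
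\end{equation}
on $\{R<R_0\}$. On the complement $V=R_0$, and \eqref{eq:drift2} follows from \eqref{eq:drift} with a smaller $c$.

By \eqref{eq:half} and \eqref{eq:G}, $\bar V_{k+1}\le(1-c\,G(\bar V_k))\bar V_k$. So $\bar V_k>\delta'$ implies $\delta'<e^{-ckG(\delta')}$, and the first claim follows as before.

For the second claim we may assume that $a_k\ge1$. Choose $G$ decaying so slowly that $k\,G(e^{-k})/a_k\to\infty$. For large $k$ we have $G(e^{-a_k})\ge G(e^{-k})$, so the first claim applies with $\delta=e^{-a_k}$. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Proposition \ref{prop:robust}:}
By Gronwall's inequality, $d(X_{k+1},\Psi_k(X_k))\le Q_k\bar e$, where the $Q_k$ are finite i.i.d.\ random variables determined by the dither. Since $\Psi_k$ is independent of $X_k$, the derivation of \eqref{eq:rec} gives
\[
\bar V_{k+1}\le\bar V_k-c\,\bar V_k^{n+1}G(\bar V_k)+\zeta,
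\]
where $\zeta:=\E\min\{1,LQ_0\bar e\}$ tends to zero with $\bar e$. Given $\delta'>0$, choose $\bar e$ so that $\zeta\le\min\{\delta',\frac c2(\delta')^{n+1}G(\delta')\}$. Then $\bar V_k$ decreases by a fixed amount whenever it exceeds $\delta'$, and it never increases by more than $\delta'$. Thus $\limsup_k\bar V_k\le2\delta'$. Take $\delta'=\delta/(2C')$. \hfill$\blacksquare$

\vspace{0.1cm}\noindent\textbf{Proof of Theorem \ref{thm:limits}:}
Write $\Psi^\phi$ for the period map of \eqref{eq:general}. Suppose that $\phi\in\Ccal_\Lambda$ has a unique minimizer $x_\star$. Then $X_k\to x_\star$ in probability. The function $x\mapsto\E R(\Psi^\phi(x))$ is continuous, and its mean at $X_k$ is $\E R(X_{k+1})\to0$. Hence
\begin{equation}\label{eq:fixed}
\Psi^\phi(x_\star)=x_\star\quad\text{almost surely.}
\end{equation}

By Gronwall's inequality, for $\phi,\phi'\in\Ccal_\Lambda$,
\[
d\big(\Psi^\phi(x),\Psi^{\phi'}(x)\big)\le Q\|\phi-\phi'\|_\infty,\qquad Q:=C\Gamma e^{C\Gamma}.
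\]
Given $\phi\in\Ccal_{\Lambda/2}$, $x\in\M$, and a small $t>0$, let
\[
\phi':=\min\{\phi,\ \phi_\star-t+L\,d(\cdot,x)\}.
\]
This function belongs to $\Ccal_\Lambda$, has $x$ as its unique minimizer, and satisfies $\|\phi-\phi'\|_\infty\le R(x)+t$. Applying \eqref{eq:fixed} to $\phi'$ and letting $t\to0$ along a sequence, we obtain
\begin{equation}\label{eq:small}
d(\Psi^\phi(x),x)\le Q\,R(x)\quad\text{almost surely.}
\end{equation}
By continuity, this holds for all $x$ simultaneously.

(a) Suppose that $F$ has the stated form. Fix $x_\star\in\M$ and let $\phi(x):=c|x-x_\star|^2$, with $c$ so small that $\phi\in\Ccal_\Lambda$. For each realization, $s\mapsto\Psi^{s\phi}(x_\star)$ is real-analytic on $\mathbb R$, by analytic dependence of solutions on parameters. By \eqref{eq:fixed}, almost surely it equals $x_\star$ at all rational $s\in(0,1]$, and hence at $s=-1$. So, for the objective $-\phi$, the chain started at the maximizer $x_\star$ never moves. This contradicts convergence.

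(b) We have $c\,d(\cdot,x_\star)^2\le R\le C\,d(\cdot,x_\star)^2$ on $\M$. Fix $\bar Q>0$. For large $k$, start at distance $\rho:=(8C\bar Qk)^{-1}$ from $x_\star$. Suppose that $Q\le\bar Q$ in each of the first $k$ periods. By \eqref{eq:small}, each step from $B(x_\star,2\rho)$ has length at most $4C\bar Q\rho^2=\rho/(2k)$. By induction, $d(X_k,X_0)\le\rho/2$. Therefore
\[
\sup\nolimits_{X_0}\E R(X_k)\ge\tfrac c4(8C\bar Qk)^{-2}\,\PP\{Q\le\bar Q\}^k.
\]
Take logarithms, divide by $k$, and let $k\to\infty$ and then $\bar Q\to\infty$. The opposite bound holds because $R$ is bounded.

(c) Fix distinct points $x_1,x_2\in\M$. For a small $l>0$ and $|\delta|<l\,d(x_1,x_2)$, the functions
\[
\phi_\delta:=\min\{l\,d(\cdot,x_1),\ \delta+l\,d(\cdot,x_2)\}
\]
belong to $\Ccal_{\Lambda/2}$. Let $\delta>0$, so that $x_1$ is the unique minimizer and $R(x_2)=\delta$. If $\Gamma$ is bounded, then $Q\le\bar Q$ for a constant $\bar Q$. Choose $\rho>0$ with $(2/l+\bar Q)\rho<d(x_1,x_2)$. The set $\{R<\rho\}$ lies in $B(x_1,\rho/l)\cup B(x_2,\rho/l)$. By \eqref{eq:small}, a path of the chain that starts at $x_2$ and stays in this set never leaves the second ball. Since $X_k\to x_1$ in probability, such paths have probability zero. The number $\rho$ does not depend on $\delta$.

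(d) Fix $\delta>0$ as in (c). The functions $\phi_\delta$ and $\phi_{-\delta}$ agree on a neighborhood $O$ of $x_1$. For $\phi_\delta$ and $X_0=x_1$, \eqref{eq:fixed} gives $X_k=x_1$ for all $k$. If the trajectory almost surely stayed in $O$ during a period, then $x_1$ would also be absorbing for $\phi_{-\delta}$, whose unique minimizer is $x_2$. So the trajectory leaves $O$ with positive probability in each period, independently across periods. It therefore does so infinitely often, and $R$ is bounded below by a positive constant outside $O$. \hfill$\blacksquare$

\section{EXAMPLE}

Let $\M=\mathbb S^2$ with the rotation fields used in \cite{slba}, scaled so that $f_v(x)=4\pi\,v\times x$. Then $L=1/(4\pi)$. When $|v|\ge1/2$, which has probability $7/8$, a segment is a full circle about the axis $v$. This circle meets $B(x',\rho)$ if $v/|v|$ lies within $\rho/2$ of a great circle equidistant from $x$ and $x'$. The latter event has probability $\sin(\rho/2)$. Thus Lemma~\ref{lem:hit} holds with $p=1$, and we may take $N=0$.

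With $\theta=0$, each period consists of eight rotations about one random axis, and $|u|\le24/\varepsilon$. Choose $\PP\{\nu\ge t\}=(1+\log t)^{-1}$ for integers $t\ge1$, so that $G(\rho)$ is of order $1/\log(1/\rho)$. For every objective with $\mathrm{Lip}(\phi)\le L$, Theorem~\ref{thm:main} gives almost sure convergence to $S_\star$ and
\[
\E\phi(X_k)-\phi_\star=O\big(\sqrt{\log k/k}\,\big).
\]
With $\theta=1/2$ the same bounds hold, and Theorem~\ref{thm:morse} improves the rate to $O(e^{-c\sqrt k})$ for every Morse objective in this class. The frame is analytic, so by Theorem~\ref{thm:limits}(a) no i.i.d.\ dither makes the SLBA convergent on the same class.

\section{CONCLUSIONS}

A smooth feedback of the current objective value, driven by an i.i.d.\ dither, suffices for exact global optimization on compact manifolds. The residual error and the exponential barrier-crossing times of Langevin-type designs are therefore not intrinsic to stationary memoryless laws. Exactness does rule out analytic probing and exponential rates, and uniform stability requires an unbounded gain. Our construction uses a Lipschitz bound, and we do not know whether a stationary law can dispense with it. We have also not optimized the exponents in \eqref{eq:scales}, which make the gain large and the margin in Proposition~\ref{prop:robust} small.

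\end{document}
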